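# On the estimation of correlation from first-exit times over a random boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

If $n$ independent Brownian motions are stopped at a common boundary which is itself a Brownian motion, their first-exit times are the default times of the one-factor structural credit model. The variance of the boundary determines the asset correlation $\rho$. We show that $\rho$ can be estimated from the exit times of a single cohort observed over a fixed period. For $\rho$ bounded away from 1, the minimax rate is $n^{-1/2}$ up to powers of $\log n$. An explicit estimator, based on close pairs of exit times, has an error of order at most $(\log n)^{35}N^{-1/2}$, where $N$ is the number of observed exits, provided that these do not pile up at the ends of the period. This remains true when every process has its own unknown starting point, drift and stochastic volatility, under a bound on the drifts and a Hölder-type condition on the volatilities. Conversely, near any $\rho>0$ no estimator is uniformly more accurate than order $(n\log n)^{-1/2}$, even if $\rho$ is the only unknown. We deduce a nearly parametric contraction rate for the posterior of $\rho$, for prior-almost every parameter.

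**Keywords** Asset correlation · Bayes estimator · Inverse first passage times · Minimax rate · Random boundary

## 1 Introduction

In many applications of first-passage models only the times of passage are recorded. A lender sees when borrowers default, but not the value of their assets. An electrode registers spikes, but not the membrane potential. The hidden processes are usually exposed to a common disturbance, and its strength governs the risk that many of them cross together. In credit risk this strength is called the asset correlation.

Let $W_1,W_2,\dots$ be independent standard Brownian motions, let $b$ be a boundary, and put

$$\tau_i=\inf\{t>0\mid W_i(t)\ge b(t)\}.\tag{1}$$

The inverse first-passage problem asks for $b$ when the law $F$ of $\tau_i$ is given. Its solution is unique (Chen et al. 2011; Ekström and Janson 2016), and it can be approached through Volterra equations (Peskir 2002; Zucca and Sacerdote 2009). Gür and Pötzelberger (2020) studied the statistical version, in which a sample replaces $F$. They proposed an empirical estimator for a continuously differentiable boundary. They also examined, by simulation, a hierarchical Bayes model in which the boundary is a random process with unknown variance.

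The latter point of view leads to our question. Let $B$ be a further independent Brownian motion and let

$$b(t)=b_0+\gamma B(t).\tag{2}$$

The processes $(b-W_i)/\sqrt{1+\gamma^2}$ are Brownian motions with pairwise correlation $\rho=\gamma^2/(1+\gamma^2)$. So (1) and (2) form the structural model of a credit portfolio with one market factor (Zhou 2001; Bush et al. 2011). How accurately do the exit times that fall into $[0,1]$ determine $\rho$?

An infinite sample reveals $F$, hence $b$, and hence $\gamma^2$ as the quadratic variation of $b$. This argument gives no rate, and it does not apply when the firms have different unknown starting points, drifts or volatilities. Methods that require a density are not available either, since $F$ is almost surely singular for $\gamma>0$ (Benjamini and Shamov 2016). The usual estimators of asset correlation work with time series of default counts, and their accuracy is limited by the number of periods (Gagliardini and Gouriéroux 2014; Frei and Wunsch 2018). We are not aware of an earlier rate of convergence for a single period.

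We prove that, for $\rho$ bounded away from 1, the optimal rate is $n^{-1/2}$ up to logarithmic factors. The upper bound extends to heterogeneous Itô processes with constant correlation, under condition (A) below, with $n$ replaced by the number of observed exits.

The estimator rests on the fact that two exit times lie within $\varepsilon$ of each other with probability of order $\varepsilon^{a/2}$, where $a=\pi/\arccos(-\rho)$. This follows from the exit law of a wedge (Iyengar 1985; Metzler 2010). Bush et al. (2011) and Ledger (2014) used the same exponent to study the regularity of the large portfolio limit. Reading off an exponent from counts of close pairs is the idea of Grassberger and Procaccia (1983).

Two obstacles stand between this idea and the optimal rate. First, the exit times cluster, so the meaning of "close" has to vary with time. We show that it can be chosen from past exits alone, which preserves a martingale structure. Second, the power law has corrections that depend on the unobserved positions. We construct a kernel whose expectation is, up to a negligible error, a power series in a single variable. One Legendre polynomial then removes all relevant corrections.

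Section 2 defines the estimator and states the upper bound. Section 3 treats two exit times, and Sect. 4 completes the proof. The lower bound is proved in Sect. 5. Section 6 returns to the boundary (2) and to Bayes estimation.

## 2 Pair estimator

Fix $\bar\rho\in(0,1)$ and let $\rho\in[0,\bar\rho]$. Let $(B,W_1,\dots,W_n)$ be a standard Brownian motion with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Put $M_i=\sqrt\rho\,B-\sqrt{1-\rho}\,W_i$ and

$$X_i(t)=x_i+\int_0^t\sigma_i(s)\big(\mu_i(s)\,ds+dM_i(s)\big),\qquad \tau_i=\inf\{t>0\mid X_i(t)\le0\}.\tag{3}$$

Here $x_i>0$ is $\mathcal F_0$-measurable, $\mu_i$ is progressively measurable, and $\sigma_i$ is positive, continuous and adapted. With $L=\lceil\log n\rceil$ we assume that, almost surely, for all $i\le n$ and $s,t\in[0,1]$,

$$|\mu_i(t)|\le L,\qquad|\log\sigma_i(t)-\log\sigma_i(s)|\le L\,\big(|t-s|\vee n^{-6}\big)^{1/2}.\tag{A}$$

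The coefficients may depend on the whole past of all processes, including earlier exits. The data are $n$ and the exit times in $(0,1]$, without labels. Let $N$ be their number, and let $N^\circ$ be the number of those in $[1/L,1-1/L]$. Set

$$J=3L,\quad k_0=L^4,\quad K=L^{13},\qquad a(r)=\frac{\pi}{\arccos(-r)},\quad c(r)=\frac1{2(1-r^2)}.$$

Note that $1<a(\bar\rho)\le a(r)\le2$ on $[0,\bar\rho]$.

*Partition.* Let $\mathcal D$ be the family of dyadic intervals $I=(t,t+h]$ with $n^{-6}\le h\le L^{-7}$ that meet $[1/L,1-1/L]$. For such an interval write

$$h_I=h,\qquad H_I=Lh,\qquad s_I=t-H_I.$$

Call $I$ *light* if at most $K$ exit times fall into $(s_I-L^2H_I,\,s_I]$. Call $I$ *selected* if it is light and is not contained in a larger light interval of $\mathcal D$.

*Kernel.* Let $\chi(u)=\sin^{2J}(\pi u/2)$ and let $\zeta$ be standard normal. For $k>0$ and $c,\Delta\ge0$ define the real function

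$$g_{k,c}(u,\Delta)=e^{-k^2\Delta/2}\,\mathbb E\,\chi\big(u+c\Delta+\mathrm i\,c\sqrt\Delta\,\zeta/k\big).\tag{4}$$

Put $\bar g_{k,c}(t_1,t_2)=g_{k,c}(t_1\wedge t_2,|t_1-t_2|)$ if $0<t_1\wedge t_2\le2$ and $|t_1-t_2|\le1$, and $\bar g_{k,c}(t_1,t_2)=0$ otherwise. The pair statistic is

$$Q_k(c)=\sum_{I\text{ selected}}\ \sum_{i<j}\bar g_{k,c}\Big(\frac{\tau_i-s_I}{H_I},\frac{\tau_j-s_I}{H_I}\Big).\tag{5}$$

Since $g_{k,0}=e^{-k^2\Delta/2}\chi(u)$, the statistic $Q_k(0)$ is a smoothed count of close pairs. It is nonnegative and nonincreasing in $k$.

*Estimator.* With $P_J$ the Legendre polynomial of degree $J$, let

$$G(r)=\int_0^1P_J(2w-1)\,Q_{k_0w^{-1/a(r)}}\big(c(r)\big)\,dw.\tag{6}$$

The pair estimator $\hat\rho_n$ is the smallest minimizer of $|G|$ on $[0,\bar\rho]\cap n^{-1}\mathbb Z$.

**Theorem 1** *There is an $n_0$, depending only on $\bar\rho$, such that for all $n\ge n_0$, all $\rho\in[0,\bar\rho]$ and every model (3) satisfying (A),*

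$$P\Big(\sqrt N\,|\hat\rho_n-\rho|>L^{35}\ \text{ and }\ N^\circ\ge N/L\Big)\le n^{-2}.\tag{7}$$

**Remark** Nothing is assumed about the starting points, and the condition on $N^\circ$ can be checked from the data. If (A) holds only with probability $1-p$, then (7) holds with $n^{-2}+p$ on the right. To see this, truncate the $\mu_i$ at $\pm L$ and stop the $\sigma_i$ when their bound is first violated.

From now on $C$ denotes positive constants that depend only on $\bar\rho$, and $n$ is large in terms of $\bar\rho$. We write $a=a(\rho)$. Sums over $m$ run over the odd positive integers.

## 3 Two exit times

We begin with the properties of the kernel.

**Lemma 1** *Let $k\ge k_0/8$ and $c,c'\in[0,c(\bar\rho)]$.*

1. *We have $|g_{k,c}(u,\Delta)|\le e^{-k^2\Delta/4}$. If $\Delta$ is the time a standard Brownian motion needs to reach $0$ from $y>0$, then*
$$\mathbb E\,g_{k,c}(u,\Delta)=e^{-ky}\chi(u+cy/k).$$
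2. *We have $|g_{k,c}-g_{k,c'}|\le CL^{-7}|c-c'|\,(g_{k/2,0}+n^{-4})$.*
3. *For $t,t'\in(0,\infty]^2$,*
$$|\bar g_{k,c}(t)-\bar g_{k,c}(t')|\le C\sum_{i=1}^2\min\big(1,\,k^2|t_i\wedge4-t_i'\wedge4|\big)+Cn^{-4}.$$

*Proof* Write $\chi(u)=\sum_{|l|\le J}\hat\chi_le^{-\mathrm i\pi lu}$. The binomial theorem gives $\sum|\hat\chi_l|=1$, and (4) becomes

$$g_{k,c}(u,\Delta)=\sum_{|l|\le J}\hat\chi_l\,e^{-\mathrm i\pi lu}e^{-z_l^2\Delta/2},\qquad z_l=k+\mathrm i\pi lc/k.\tag{8}$$

We have $\operatorname{Re}z_l^2\ge k^2/2$, and the Laplace transform of the passage time is $\mathbb Ee^{-z_l^2\Delta/2}=e^{-z_ly}$. This proves part 1.

For part 2 let $q=\max(|\sin(\pi u/2)|,1/2)$. For complex $z$, the addition formulas give

$$|\sin(\pi(u+z)/2)|\le qe^{\pi|z|},\qquad|\cos(\pi(u+z)/2)|\le2qe^{\pi|z|}.$$

Hence $|\chi'(u+z)|\le2\pi Jq^{2J}e^{2\pi J|z|}$. Put $v=k^2\Delta$ and $Z=\Delta+\mathrm i\sqrt\Delta\,\zeta/k$, so that $k^2|Z|\le2v+\zeta^2$. Since $2\pi Jc/k^2\le1/8$,

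$$|\partial_cg_{k,c}|\le2\pi Jq^{2J}k^{-2}e^{-v/2}\,\mathbb E\big[(2v+\zeta^2)e^{v/4+\zeta^2/8}\big]\le CL^{-7}q^{2J}e^{-v/8}.$$

Part 2 follows because $q^{2J}\le\chi(u)+4^{-J}\le\chi(u)+n^{-4}$.

By (8), $g_{k,c}$ is Lipschitz in $(u,\Delta)$ with constant $Ck^2$. By parts 1 and 2 it is bounded by 1, and it is $O(n^{-4})$ on the lines $\Delta=1$ and $u=2$, where it is cut off. Finally, $\bar g_{k,c}(t)$ is unchanged if each $t_i$ is replaced by $t_i\wedge4$. This gives part 3. □

Let $\alpha=\arccos(-\rho)=\pi/a$. Consider a standard planar Brownian motion in a wedge of angle $\alpha$, started at polar coordinates $(r_0,\theta)$ with $0<\theta<\alpha$. Let $T$ be its exit time and $R$ its distance from the vertex at that time. Adding the exit densities of the two sides (Iyengar 1985; Metzler 2010) gives the density of $(T,R)$,

$$\frac{2a}{\alpha TR}\exp\Big(-\frac{r_0^2+R^2}{2T}\Big)\sum_mm\sin(ma\theta)\,\mathrm I_{ma}\Big(\frac{r_0R}T\Big),\tag{9}$$

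where $\mathrm I_\beta$ is the modified Bessel function. Define

$$p(x)=p(1/x)=\frac2\alpha\sum_m\sin(ma\theta)\,x^{ma},\qquad0<x<1.$$

For $0<\varphi<\pi$ and $0<y<1$ we have

$$\sum_m\sin(m\varphi)y^m=\frac{y(1+y^2)\sin\varphi}{|1-y^2e^{2\mathrm i\varphi}|^2},\qquad\sum_m\frac{\sin(m\varphi)}m=\frac\pi4.$$

Therefore $p\ge0$ and $\int_0^\infty p(x)\,dx/x=1$. The next identity eliminates the Bessel functions, and it is the reason for the form of (4).

**Lemma 2** *For $\kappa>0$ and measurable $\psi\ge0$,*

$$\mathbb E\big[e^{-\kappa R/2}\psi(T+R/\kappa)\big]=\int_0^\infty\psi(t)\,e^{-r_0^2/(2t)}\,p\Big(\frac{r_0}{\kappa t}\Big)\frac{dt}t.$$

*Proof* In (9) substitute $t=T+R/\kappa$ and $y=r_0R/T$, and put $x=r_0/(\kappa t)$. Then

$$\frac{dT\,dR}{TR}=\frac{dt\,dy}{ty},\qquad\frac{r_0^2+R^2}{2T}+\frac{\kappa R}2=\frac{r_0^2}{2t}+\frac y2\Big(x+\frac1x\Big).$$

Integrate in $y$ using the classical Laplace transform

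$$\int_0^\infty e^{-y(x+1/x)/2}\,\mathrm I_\beta(y)\,\frac{dy}y=\frac{\min(x,1/x)^\beta}\beta,\qquad\beta>0.$$

Since $\mathrm I_\beta\ge0$, the same formula justifies termwise integration for $x\ne1$. □

Put $v_0=\sqrt{2\pi J}$ and $\vartheta=v_0/(2k_0\sqrt{1-\bar\rho^2})$. Then $\vartheta^2\le CL^{-7}$.

**Proposition 1** *Let $T_1,T_2$ be the hitting times of $0$ of two standard Brownian motions with correlation $\rho$ and positive starting points. There are numbers $A_m$, depending measurably on the starting points, such that*

$$|A_m|\le m\,\vartheta^{m-1}A_1\tag{10}$$

*and, for all $k\ge k_0/8$,*

$$\Big|\mathbb E\,\bar g_{k,c(\rho)}(T_1,T_2)-\sum_mA_m(k_0/k)^{ma}\Big|\le Cn^{-4}.$$

*Proof* The two processes are the signed distances of a standard planar Brownian motion from the two lines bounding a wedge of angle $\alpha$. Thus $T_1\wedge T_2=T$, and at that time the surviving process is at $R\sin\alpha$.

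Let $\kappa=2k\sin\alpha$ and note that $c(\rho)=1/(2\sin^2\alpha)$. By Lemma 1(1), removing the restriction $|T_1-T_2|\le1$ changes the expectation by at most $e^{-k^2/4}$. By the same lemma and the strong Markov property, the expectation then equals

$$\mathbb E\big[e^{-\kappa R/2}\chi(T+R/\kappa)\,1_{\{T\le2\}}\big].\tag{11}$$

We use twice the elementary bound

$$\sup_{t>0}\,(\pi t/2)^{2J}e^{-v^2t/2}=\Big(\frac{2\pi J}{ev^2}\Big)^{2J}\le n^{-6},\qquad v\ge v_0.\tag{12}$$

If $T\le2<T+R/\kappa$, then $\chi(T+R/\kappa)\le(\pi R/(2\kappa))^{2J}$. By (12) with $v=\kappa\ge2v_0$, this event contributes at most $n^{-6}$ to (11). By Lemma 2, the remaining part is

$$\int_0^2\chi(t)\,e^{-r_0^2/(2t)}\,p\Big(\frac{r_0}{\kappa t}\Big)\frac{dt}t.$$

The range $r_0/t>v_0$ contributes at most $n^{-6}$, by (12) and $\int p(x)\,dx/x=1$. On the rest of the range the argument of $p$ is at most $1/2$, and we insert the series. The coefficients are

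$$A_m=\frac2\alpha\sin(ma\theta)\int_{\{r_0/v_0\le t\le2\}}\chi(t)\,e^{-r_0^2/(2t)}\Big(\frac{r_0}{2k_0t\sin\alpha}\Big)^{ma}\frac{dt}t.$$

The last bracket is at most $\vartheta<1$. Since $a\ge1$ and $|\sin(ma\theta)|\le m\sin(a\theta)$, (10) follows. □

## 4 Rate of convergence

In this section the constant in each tail bound is chosen so large that the bound fails with probability at most $n^{-12}$. The family $\mathcal D$ has at most $2n^6$ members, of at most $9L$ different lengths. All windows $(s_I-L^2H_I,\,s_I+4H_I]$ lie in $(0,1)$.

Let $n^{-6}\le\delta\le L^{-2}$ and $[u,u+\delta]\subset[0,1]$. By (A), $|\sigma_i(t)/\sigma_i(u)-1|\le2L\sqrt\delta$ on this interval. The exponential inequality for continuous martingales gives the tail bound

$$\sup_{u\le t\le u+\delta}\Big|\frac{X_i(t)-X_i(u)}{\sigma_i(u)}-\big(M_i(t)-M_i(u)\big)\Big|\le CL^{3/2}\delta,\tag{13}$$

which also holds conditionally on $\mathcal F_u$. Indeed, the drift part is at most $3L\delta$, and the martingale part has quadratic variation at most $4L^2\delta^2$.

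For $I\in\mathcal D$, the processes near the boundary at time $s_I$ form the $\mathcal F_{s_I}$-measurable set

$$\mathcal N_I=\big\{i\mid\tau_i>s_I,\ X_i(s_I)\le C_1\sigma_i(s_I)\sqrt{LH_I}\big\}.$$

This set is not observed. The next lemma bounds its size in terms of past exits. It uses the observation behind the Volterra equations: a path that is beyond the boundary has already exited.

**Lemma 3** *There are constants $C_1,C_2$ such that the following statements hold simultaneously with probability at least $1-Cn^{-5}$.*

1. *If $I\in\mathcal D$ and $\tau_i\in(s_I,s_I+3H_I]$, then $i\in\mathcal N_I$.*
2. *Every light interval satisfies $|\mathcal N_I|\le C_2K$.*
3. *The selected intervals are disjoint and cover $[1/L,1-1/L]$. Their number $S$ satisfies $S\le2L^7+18NL^{-9}$.*

*Proof* We drop the subscript $I$. Part 1 follows from (13) with $u=s$ and $\delta=3H$, together with the tail bound $C\sqrt{LH}$ for the oscillation of $M_i$ on $[s,s+3H]$.

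For $u<s$ and indices with $\tau_i>u$, put

$$\xi_i=X_i(u)/\sigma_i(u)+M_i(s)-M_i(u).$$

Given $\mathcal F_u$ and $B(s)-B(u)$, these are independent normal variables with variance $(1-\rho)(s-u)$.

For part 2 take $u=s-L^2H$. Since $H\le L^{-6}$, (13) gives $|X_i(s)/\sigma_i(u)-\xi_i|\le C\sqrt{LH}$. Also $\sigma_i(s)\le3\sigma_i(u)$. So there is a $d=C\sqrt{LH}$ such that

$$i\in\mathcal N_I\ \Rightarrow\ \xi_i\le d,\qquad\quad\xi_i\le-d\ \Rightarrow\ \tau_i\in(u,s].$$

The ratio $\varepsilon$ of $2d$ to the conditional standard deviation of $\xi_i$ is at most $C/\sqrt L$. The normal distribution function therefore satisfies

$$\Phi(z+\varepsilon)\le C\Phi(z)+1/n\qquad\text{for all }z.$$

If $z+\varepsilon\le-\sqrt{2L}$, this is the Gaussian tail bound. Otherwise it follows from $(\log\Phi)'(y)\le1+\max(-y,0)$.

Let $\Sigma_\pm$ be the number of indices with $\xi_i\le\pm d$, and let $e_\pm$ be its conditional mean. We have just shown that $e_+\le Ce_-+1$. Chernoff's inequality gives the tail bounds $\Sigma_+\le2e_++CL$ and $e_-\le2\Sigma_-+CL$. Hence $|\mathcal N_I|\le C(\Sigma_-+L)$. If $I$ is light, then $\Sigma_-\le K$, which proves part 2.

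For part 3 let $I$ have the shortest length, so that $L^2H\le2L^3n^{-6}$, and take $u=s-n^{-3}$. By (13) and the tail bound for the oscillation of $M_i$, an exit in $(s-L^2H,s]$ implies $|\xi_i|\le CL^2n^{-3}$. This event has conditional probability at most $CL^2n^{-3/2}\le1/n$. By Chernoff's inequality there are at most $CL\le K$ such exits. Thus all shortest intervals are light, and the maximal light intervals form a disjoint cover.

At most $2L^7$ intervals have the greatest length. Every other selected interval has a parent that is not light. Among intervals of a given length, an exit time belongs to at most $L^3$ of the windows $(s_I-L^2H_I,s_I]$, so at most $L^3N/K$ of these intervals are not light. Therefore $S\le2L^7+2\cdot9L\cdot L^3N/K$.

We have used $O(n^7)$ tail bounds, which gives the stated probability. □

**Proposition 2** *There are random variables $A_m$ satisfying (10) such that $\Psi(k)=\sum_mA_m(k_0/k)^{ma}$ has the following property. For every nonrandom signed measure $\nu$ on $[k_0/8,\infty)$ with $\int k\,|\nu|(dk)\le k_0$,*

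$$\Big|\int\big(Q_k(c(\rho))-\Psi(k)\big)\,\nu(dk)\Big|\le CL^{32}\sqrt S$$

*with probability at least $1-Cn^{-4}$.*

*Proof* Let $\omega_I$ be the indicator that $I$ is selected and $|\mathcal N_I|\le C_2K$. If $I\subset I'$, then $s_{I'}\le s_I$. Hence $\omega_I$ is $\mathcal F_{s_I}$-measurable. Write $T_i=(\tau_i-s_I)/H_I$ and define

$$Y_I=\omega_I\sum_{i<j\text{ in }\mathcal N_I}\int\bar g_{k,c(\rho)}(T_i,T_j)\,\nu(dk).$$

Then $Y_I$ is $\mathcal F_{s_I+3H_I}$-measurable and $|Y_I|\le CK^2\omega_I$. On the event of Lemma 3 we have $\int Q_k(c(\rho))\,\nu(dk)=\sum_IY_I$.

*Conditional means.* Fix $I$, drop the subscript, and condition on $\mathcal F_s$. For $i\in\mathcal N_I$ let

$$X_i^0(t)=H^{-1/2}\big(X_i(s)/\sigma_i(s)+M_i(s+Ht)-M_i(s)\big),$$

and let $T_i^0$ be its hitting time of $0$. Proposition 1 applies to each pair $(T_i^0,T_j^0)$. Denote the resulting coefficients by $A_m^{Iij}$.

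By (13), outside an event of conditional probability $n^{-12}$, the process $X_i(s+Ht)/(\sigma_i(s)\sqrt H)$ stays within $\varepsilon=CL^2\sqrt h$ of $X_i^0(t)$ for $t\le4$. Let $T_i^\pm$ be the first time at which $X_i^0\le\pm\varepsilon$. Outside the exceptional event, both $T_i\wedge4$ and $T_i^0\wedge4$ lie between $T_i^+\wedge4$ and $T_i^-\wedge4$.

The strong Markov property gives $P(T_i^--T_i^+>t\mid\mathcal F_s)\le C\varepsilon/\sqrt t$, and so

$$\mathbb E\big[\min(1,k^2(T_i^--T_i^+))\mid\mathcal F_s\big]\le Ck\varepsilon.$$

Since $\sqrt h\ge n^{-3}$, Lemma 1(3) and Proposition 1 yield

$$\Big|\mathbb E\big[\bar g_{k,c(\rho)}(T_i,T_j)\mid\mathcal F_s\big]-\sum_mA_m^{Iij}(k_0/k)^{ma}\Big|\le CkL^2\sqrt h.$$

Set $A_m=\sum_I\omega_I\sum_{i<j\text{ in }\mathcal N_I}A_m^{Iij}$. These sums inherit (10). The selected intervals have total length at most 1, so the Cauchy–Schwarz inequality gives

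$$\Big|\sum_I\mathbb E[Y_I\mid\mathcal F_{s_I}]-\int\Psi\,d\nu\Big|\le CK^2k_0L^2\sum_{I\text{ selected}}\sqrt{h_I}\le CL^{32}\sqrt S.$$

*Fluctuations.* Put two intervals in the same class if they have the same length $h$ and their left endpoints are congruent modulo $3Lh$. There are at most $27L^2$ classes. Within a class, ordered by time, the variables $Y_I-\mathbb E[Y_I\mid\mathcal F_{s_I}]$ are martingale differences with the predictable bounds $CK^2\omega_I$.

Let $Z$ be their sum over one class. Hoeffding's lemma gives $\mathbb E\exp(yZ-Cy^2K^4\sum\omega_I)\le1$ for all real $y$, where $\sum\omega_I\le S$. For each of the at most $2n^6$ possible values $S'$ of $S$, we obtain

$$P\big(|Z|>CK^2\sqrt{LS'},\ S=S'\big)\le n^{-12}.$$

Sum over $S'$ and over the classes. With probability at least $1-Cn^{-4}$, the total fluctuation is at most $CL^2K^2\sqrt{LS}\le CL^{32}\sqrt S$. □

*Proof of Theorem 1* We apply Proposition 2 to the point masses at $k_0/2$, $k_0/4$ and $k_0/8$. For each grid point $r$ we also apply it to a constant multiple of the image of $P_J(2w-1)\,dw$ under $w\mapsto k_0w^{-1/a(r)}$. This is allowed because $|P_J|\le1$ on $[-1,1]$ and $\int_0^1w^{-1/a(r)}dw\le C$.

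These conclusions and those of Lemma 3 hold together with probability at least $1-Cn^{-3}\ge1-n^{-2}$. We work on this event and assume $N^\circ\ge N/L$. We may also assume $N\ge L^{70}$, since otherwise $\sqrt N|\hat\rho_n-\rho|\le L^{35}$ trivially. Then $S\le19NL^{-9}$, and the error in Proposition 2 is at most $C\eta$, where

$$\eta=L^{55/2}\sqrt N\le NL^{-15/2}.$$

The sum (5) has at most $CK^2S\le CL^{17}N$ nonzero terms. Lemma 1(2) therefore gives

$$|Q_k(c)-Q_k(c')|\le CL^{-7}|c-c'|\,\big(Q_{k/2}(0)+1\big),\qquad k\ge k_0/8.\tag{14}$$

*Step 1: the leading coefficient is large.* Let $q_j=Q_{k_0/2^j}(0)$. Divide each selected interval into $L^7$ cells of length $H_I/k_0^2$. There are at most $19N/L^2$ cells, and they contain at least $N/L$ exit times. So at least $N/(2L)$ pairs share a cell. Each of them contributes at least $e^{-1/8}\cos^{2J}(\pi/(2L))\ge1/2$ to $q_1$. Hence $q_1\ge N/(4L)$.

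By (10), $|\Psi(k)|\le CA_1$ for $k\ge k_0/8$. Proposition 2 and (14) give

$$q_j\le C(A_1+\eta)+CL^{-7}q_{j+1},\qquad j=1,2,3.$$

Since $q_4\le CL^{17}N$, it follows that $q_1\le C(A_1+\eta+NL^{-4})$. The last two terms are negligible compared with $N/L$. Therefore

$$N/(4L)\le q_1\le CA_1.\tag{15}$$

*Step 2: the estimating function.* Rodrigues' formula and integration by parts give, for $z\ge0$,

$$\lambda(z):=\int_0^1P_J(2w-1)\,w^z\,dw=\frac{z(z-1)\cdots(z-J+1)}{(z+1)(z+2)\cdots(z+J+1)}.$$

The integral shows that $|\lambda|\le1$ and $|\lambda'|\le1$.

For a grid point $r$ let $z=a/a(r)$. This ratio stays in a compact subset of $(1/2,2)$ determined by $\bar\rho$, and $|z-1|$ is comparable to $|r-\rho|$. The product formula gives

$$|\lambda(z)|\ge2z\,|z-1|\,(2-z)\,\frac{(J-3)!}{(J+3)!}.$$

Together with $\lambda(1)=0$ and $|\lambda'|\le1$, this yields

$$C^{-1}L^{-6}|r-\rho|\le|\lambda(z)|\le C|r-\rho|.\tag{16}$$

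By (14), (15) and the monotonicity of $Q_k(0)$, replacing $c(r)$ by $c(\rho)$ in (6) changes $G(r)$ by at most $CL^{-7}|r-\rho|A_1$. By Proposition 2, the resulting integral is within $C\eta$ of $\sum_mA_m\lambda(mz)$.

For $m<J$ we have $\lambda(m)=0$, and hence $|\lambda(mz)|\le m|z-1|$. By (10), the terms with $3\le m<J$ add up to at most $C\vartheta^2|z-1|A_1$ in absolute value. The terms with $m\ge J$ add up to at most $A_1/n$. Altogether,

$$|G(r)-A_1\lambda(z)|\le C\eta+CA_1\big(L^{-7}|r-\rho|+1/n\big).\tag{17}$$

*Step 3: conclusion.* Some grid point is within $1/n$ of $\rho$. Applying (16) and (17) there shows that $|G(\hat\rho_n)|\le C(\eta+A_1/n)$. Applying them at $r=\hat\rho_n$, and absorbing the term with $L^{-7}$, gives

$$L^{-6}|\hat\rho_n-\rho|\,A_1\le C(\eta+A_1/n).$$

By (15), $|\hat\rho_n-\rho|\le CL^{69/2}/\sqrt N$. For large $n$ this is at most $L^{35}/\sqrt N$. □

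## 5 Lower bound

Let $P^n_{x,\rho}$ be the law of $(\tau_1\wedge1,\dots,\tau_n\wedge1)$ in (3) when $x_i=x$, $\mu_i=0$ and $\sigma_i=1$. The boundary (2) corresponds to $x=b_0\sqrt{1-\rho}$.

For different values of $\rho$ the laws of the paths are mutually singular, so Girsanov's theorem does not apply directly. We first rotate the noise so that the process nearest to the boundary is unaffected. We then add a drift that forces the exit times to agree. The second step is a coupling by change of measure, in the spirit of Arnaudon et al. (2006).

**Theorem 2** *For $n\ge2$, $x,x'>0$ and $\rho,\rho'\in[0,\bar\rho]$,*

$$\|P^n_{x,\rho}-P^n_{x',\rho'}\|_{TV}\le C\Big(\sqrt{n\log n}\,\big|\sqrt\rho-\sqrt{\rho'}\big|+\sqrt n\,\Big|\frac{x'}x-1\Big|+\frac1{nx}\Big).\tag{18}$$

*Consequently, suppose that $x$ is known, or that $b_0$ in (2) is known, and let $0<\rho<\bar\rho$. There is an $\varepsilon>0$ such that the following holds for large $n$, with $\varepsilon_n=\varepsilon(n\log n)^{-1/2}$. Under at least one of the correlations $\rho$ and $\rho+2\varepsilon_n$, any given estimator has an error of at least $\varepsilon_n$ with probability at least $1/3$.*

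*Proof* Let $\varsigma$ be the first time $t\le1$ at which two indices with $\tau_j\ge t$ both satisfy $X_j(t)\le n^{-3}$. Put $\varsigma=1$ if there is no such time.

If $(X_1,X_2)$ starts at $(y_1,y_2)$, then $X_2(\tau_1)$ is Cauchy with centre $y_2-\rho y_1$ and scale $y_1\sqrt{1-\rho^2}$. So the event $|X_2(\tau_1)|\le2n^{-3}$ has probability at least $1/2$ from any point of $[0,n^{-3}]^2$, and at most $Cn^{-3}/x$ from $(x,x)$. The strong Markov property and a union bound over pairs give

$$P(\varsigma<1)\le C/(nx).\tag{19}$$

*Rotation.* Write $\mathbf B=(B,W_1,\dots,W_n)$, and let $e_0,\dots,e_n$ be the standard basis. Then $M_j=\langle v_j,\mathbf B\rangle$ with $v_j=\sqrt\rho\,e_0-\sqrt{1-\rho}\,e_j$. Define $v_j'$ in the same way from $\rho'$. The angle $\varphi$ between $v_j$ and $v_j'$ is at most $C|\sqrt\rho-\sqrt{\rho'}|$. Let $O_i$ be the rotation in the plane of $e_0$ and $e_i$ that maps $v_i$ to $v_i'$.

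Let $i(t)$ be the smallest index minimizing $X_j(t)$ among those with $\tau_j>t$, and put $i(t)=1$ if there is none. By Lévy's characterization, $\mathbf B'=\int O_{i(t)}\,d\mathbf B$ is a standard Brownian motion.

The martingale $E_j=\langle v_j',\mathbf B'\rangle-M_j$ has integrand $O_{i(t)}^{\top}v_j'-v_j$. The norm $f_j(t)$ of this vector is at most $2\varphi$, and it vanishes when $i(t)=j$. Before $\varsigma\wedge\tau_j$, the inequality $X_j\le n^{-3}$ forces $i(t)=j$. Hence $f_j\le2\varphi\,1_{\{X_j>n^{-3}\}}$ on that interval. The Green function of the half-line is $2(x\wedge y)\le2y$, and so

$$\mathbb E\int_0^{\varsigma\wedge\tau_j}\frac{f_j^2}{X_j^2}\,dt\le4\varphi^2(1+6\log n).\tag{20}$$

*Drift.* On $[0,\varsigma\wedge\tau_j)$ let $D_j$ solve the linear equation

$$dD_j=dE_j-4D_jX_j^{-2}\,dt,\qquad D_j(0)=x'-x.$$

By Itô's formula, the drift of $V_j=D_j^2/X_j^2$ is at most

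$$-8\frac{D_j^2}{X_j^4}+\frac{f_j^2}{X_j^2}+3\frac{D_j^2}{X_j^4}+4\frac{|D_j|f_j}{X_j^3}\ \le\ -\frac{D_j^2}{X_j^4}+2\frac{f_j^2}{X_j^2}.$$

Put $\delta=(x'/x-1)^2+8\varphi^2(1+6\log n)$. Localization, optional stopping and (20) give

$$\mathbb E\int_0^{\varsigma\wedge\tau_j}\frac{D_j^2}{X_j^4}\,dt\le\delta,\qquad P\Big(\sup_{t<\varsigma\wedge\tau_j}V_j(t)>\frac14\Big)\le4\delta.\tag{21}$$

Define

$$U(t)=\frac4{\sqrt{1-\rho'}}\sum_{j=1}^n\frac{D_j(t)}{X_j(t)^2}1_{\{t<\varsigma\wedge\tau_j\}}\,e_j,\qquad\mathbf B''=\mathbf B'+\int_0^\cdot U\,dt,$$

and let $X_j'=x'+\langle v_j',\mathbf B''\rangle$. Then $X_j'=X_j+D_j$ on $[0,\varsigma\wedge\tau_j)$.

Suppose that $\varsigma=1$ and that no $V_j$ exceeds $1/4$. Then $X_j/2\le X_j'\le3X_j/2$ up to time $\tau_j\wedge1$, so the two systems have the same exit times censored at 1. By (19) and (21), this fails with probability at most $C/(nx)+4n\delta$.

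The law of a Brownian motion with an added progressively measurable drift $U$ has relative entropy at most $\frac12\mathbb E\int_0^1|U|^2dt$ with respect to Wiener measure (Lehec 2013, Proposition 1). For $\mathbf B''$ this bound is at most $Cn\delta$, by (21). If $\mathbf B''$ had Wiener measure as its law, the censored exit times of the $X_j'$ would have law $P^n_{x',\rho'}$. By Pinsker's inequality, the left side of (18) is therefore at most

$$C/(nx)+4n\delta+C\sqrt{n\delta}.$$

It is also at most 1, and (18) follows.

For small $\varepsilon$ and large $n$, (18) bounds the distance between the two laws in the last assertion by $1/3$. An estimator cannot be at distance less than $\varepsilon_n$ from both correlations. The two error probabilities thus add up to at least $2/3$. □

## 6 Bayes estimator

We return to (1) and allow a trend in the boundary. Let $b(t)=b_0(t)+\gamma B(t)$, where $b_0$ is Lipschitz on $[0,1]$ and $b_0(0)>0$. Assume $0\le\gamma\le\bar\gamma$, and put $\rho=\gamma^2/(1+\gamma^2)$ and $\bar\rho=\bar\gamma^2/(1+\bar\gamma^2)$.

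**Corollary 1** *Let $\delta_n=L^{36}/\sqrt n$.*

1. *For each $b_0$, $\sup_{\gamma\le\bar\gamma}P(|\hat\rho_n-\rho|>\delta_n)\to0$. For each $(b_0,\gamma)$, almost surely $|\hat\rho_n-\rho|\le\delta_n$ for all large $n$.*
2. *Let $(b_0,\gamma)$ be drawn from any prior on this parameter set, independently of the Brownian motions. Let $\Pi_n$ be the posterior of the correlation given $\tau_1\wedge1,\dots,\tau_n\wedge1$. Then, almost surely under the joint law, $\Pi_n([\rho-2\delta_n,\rho+2\delta_n])\to1$. In particular, the posterior median is eventually within $2\delta_n$ of $\rho$.*

*Proof* The processes $(b-W_i)/\sqrt{1+\gamma^2}$ have the form (3), and (A) holds once $L$ exceeds the Lipschitz constant of $b_0$. Consider the indices for which

$$W_i<b_0-\bar\gamma|B|\ \text{ on }[0,1/4],\qquad W_i(3/4)>b_0(3/4)+\bar\gamma|B(3/4)|.$$

For every $\gamma$, these indices exit in $[1/4,3/4]$. Given $B$, the displayed events are independent and have the same probability. This probability is positive, because Wiener measure has full support. By the law of large numbers, almost surely $N^\circ\ge n/L$ for all large $n$, simultaneously for all $\gamma$. Part 1 now follows from Theorem 1 and the Borel–Cantelli lemma.

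Under the joint law, the indicators of $\{|\hat\rho_n-\rho|>\delta_n\}$ tend to 0 almost surely. By dominated convergence for conditional expectations along an increasing filtration (Hunt's lemma), so do their conditional expectations given the data. Hence $\Pi_n([\hat\rho_n-\delta_n,\hat\rho_n+\delta_n])\to1$ almost surely, and part 2 follows. □

**Remark and Conclusion** For the Brownian boundary (2) with $\gamma\le\bar\gamma$, Theorem 2 and Corollary 1 place the minimax rate for $\rho$ between $(n\log n)^{-1/2}$ and $(\log n)^{36}n^{-1/2}$. Although all $n$ processes share one path of the common factor, their exit times are nearly as informative about its strength as $n$ independent observations in a regular parametric model. By Theorem 1, unknown heterogeneity within (A) leaves the upper bound intact.

The results are asymptotic, and they assume exactly recorded exit times and a constant correlation common to all pairs. The powers of $\log n$ have not been optimized, and (7) gives no useful numerical bound at realistic portfolio sizes. Whether the logarithmic factors can be removed remains open.
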